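# On Remote Estimation of Unstable Sources with Multiple Gaussian Channels and No Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers remote estimation of a scalar autoregressive source with gain $|a|>1$, driven by noise with a density and a finite sixth moment. At each time the sensor selects one of several Gaussian channels or a costly perfect channel. The decoder sees the selection, there is no feedback, and the codes are unrestricted. We seek the critical gain. Below it, the mean squared error can be kept bounded without the perfect channel. Above it, the error is exponential in the mean spacing of the perfect transmissions. Bounds on this gain are proved for every set of channels, and they coincide in three regimes. For a single scalar Gaussian channel with signal to noise ratio $\gamma\le0.9$, the critical gain is $e^{R_0(\gamma)/3}$, where $R_0$ is the cutoff rate. If the sensor may also stay silent, it is exactly $2$ for all $\gamma\le4\ln7$. In the wideband limit it is determined for any number of channels. The converse rests on a linear programming bound for tree codes. It is also shown that symmetric scheduling can have unbounded error where asymmetric scheduling does not.

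## I. Introduction

This paper studies the multiple channel estimation problem of Gao, Akyol and Başar [1] for sources with memory, and asks when the costly perfect channel is needed at all.

For a perfect channel, threshold scheduling was studied in [2] and proved optimal in [3]. An additive noise channel was treated in [4]. In [1] the sensor chooses among silence, a noisy channel and a perfect channel, with an i.i.d. source and affine or piecewise affine codes. Two effects were observed there. Symmetric scheduling can be suboptimal, and the sensor's choice can tell the decoder more than the noisy output does.

For an unstable source it matters that the model of [1] has no feedback. With feedback, a scalar Gaussian channel supports bounded error when $|a|<\sqrt{1+\gamma}$ [5]. Without it, the question is governed by the delay exponent of tree codes, as Sahai and Mitter showed [6], [7]. The known converses for this exponent are of sphere packing type [8]–[10], and they meet the random coding bound only above the critical rate. At low SNR the rate relevant to squared error lies below the critical rate. To our knowledge, the exact threshold without feedback was not known for the Gaussian channel at any SNR, nor in the wideband limit.

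In this paper we prove a converse that is tight in this range. It has the following consequences.

- One scalar Gaussian channel with $0<\gamma\le0.9$ has critical gain $e^{R_0(\gamma)/3}$. For several such channels with long packets, the cubes of the critical gains add.
- For the options of [1], with Gaussian noise and $\gamma\le4\ln7$ (about 8.9 dB), the critical gain is $2$. The decision to transmit achieves this alone, so the contents of the noisy transmissions do not raise it.
- For $M$ channels with energies $\mathcal E_j$ per use, our bounds converge in the wideband limit to $\max\{M,(\sum_je^{\mathcal E_j/4})^{1/3}\}$.

The achievability proof uses standard random tree codes. The contribution is the converse. Our bounds do not meet at high SNR, and we do not decide what happens at the critical gain itself.

## II. Problem Formulation

### A. System Model

The source is
$$X_t=aX_{t-1}+W_t,\qquad X_0=0,\qquad t=1,\dots,T,$$
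with $|a|>1$.

**Assumption 1.** The $W_t$ are i.i.d., have a density, and satisfy $\mathbb E W_t^6<\infty$.

At time $t$ the sensor chooses $U_t\in\{1,\dots,M\}\cup\{\mathrm p\}$. If $U_t=\mathrm p$, the decoder receives $\tilde Y_t=X_t$. If $U_t=j$, the sensor sends $Y_t\in\mathbb R^{n_j}$ and the decoder receives $\tilde Y_t=Y_t+V_t$. The noise $V_t$ is standard Gaussian, independent over time and of the source. The power constraint is
$$\mathbb E\big[|Y_t|^2\,\big|\,U_t=j\big]\le n_j\gamma_j.\tag{1}$$
As in [1], the decoder knows $U_t$. Silence is a channel with $\gamma_j=0$. Thus the options of [1] correspond to $M=2$, $n_1=n_2=1$ and $(\gamma_1,\gamma_2)=(0,\gamma)$.

### B. Communication Constraints

Under the *hard constraint*, the perfect channel may be used at most $N$ times, and the other channels without limit. Under the *soft constraint*, a use of the perfect channel costs $c$, and a use of channel $j$ costs a fixed $c_j\ge0$.

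### C. Decision Strategies

Let $\omega$ be a shared random seed, independent of all noises. A strategy consists of arbitrary measurable maps
$$U_t=f_t(X_{1:t},\omega),\quad Y_t=g_t(X_{1:t},\omega),\quad \hat X_t=h_t(U_{1:t},\tilde Y_{1:t},\omega).$$
The sensor never observes the outputs of the noisy channels.

### D. Optimization Problems

Let $J=\frac1T\sum_{t=1}^T\mathbb E(X_t-\hat X_t)^2$, and let $J^*(T,N)$ be its infimum under the hard constraint. Under the soft constraint, let $J_c^*(T)$ be the infimum of $J$ plus the expected communication cost per step.

We call $a$ *subcritical* if $\sup_TJ^*(T,0)<\infty$. We call it *supercritical* if there are $\kappa,x_0>0$ such that
$$J\ge e^{\kappa T/(N+1)}\quad\text{whenever }T/(N+1)\ge x_0,\tag{2}$$
for every strategy whose expected number of perfect transmissions is at most $N$. Periodic use of the perfect channel gives $J^*(T,N)=O(|a|^{2T/(N+1)})$, so (2) determines the order of $\ln J^*$.

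A number $a^*$ is the *critical gain* if $a$ is subcritical for $1<|a|<a^*$ and supercritical for $|a|>a^*$.

## III. Preliminaries

### A. Noiseless Channel with a Finite Alphabet

Kostina, Peres, Ranade and Sellke [11] proved the following. Consider a scalar linear plant with gain $a\ge1$ and independent disturbances whose moments of some order above two are uniformly bounded. If the controller receives one of $M>a$ symbols per step, the second moment of the state can be kept bounded.

Our sensor can simulate this closed loop with the disturbances $W_t$. The difference between $X_t$ and the simulated state is a function of the symbols, and serves as $\hat X_t$. Negative $a$ is handled by passing to $(-1)^tX_t$. Using $U_t$ as the symbol, we conclude that $a$ is subcritical when $|a|<M$.

### B. Error Exponents of the Gaussian Channel

For $0\le\rho<1$ define
$$\psi(\rho)=-\tfrac12\ln(1-\rho^2),\qquad \tau(\rho)=\tfrac12\big((1-\rho^2)^{-1/2}-1\big),$$
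$$G(\rho)=(1+\tau)\ln(1+\tau)-\tau\ln\tau,\quad\text{where }\tau=\tau(\rho).$$
All three are increasing and vanish at zero. The cutoff rate for spherical codes [12] is
$$R_0(\gamma)=\min_{0\le\rho<1}\Big\{\frac\gamma4(1-\rho)+\psi(\rho)\Big\}.$$
The minimum is attained at $\rho(\gamma)=\gamma/(2+\sqrt{4+\gamma^2})$.

Random tree codes attain the random coding exponent with delay in place of block length [13]. For *block* codes, linear programming bounds show that this exponent is exact on an interval below the critical rate [14]–[16]. We borrow that idea. The block results do not apply directly, because words of a tree code share prefixes and recent symbols need very little protection.

### C. Positive Definite Functions on the Sphere

Let $\sigma_d$ be the law of the inner product of two independent uniform unit vectors in $\mathbb R^d$, $d\ge3$. Its density is proportional to $(1-x^2)^{(d-3)/2}$. Hence $\sigma_d([z,1])=e^{-d\psi(\rho)+o(d)}$ when $z\to\rho\in[0,1)$.

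Let $p_0,p_1,\dots$ be the orthonormal polynomials of $\sigma_d$, with positive leading coefficients. Call a function $F$ *positive definite* (p.d.) if $F(\langle v,v'\rangle)$ is a positive semidefinite kernel on the unit sphere. Sums and products of such kernels are again positive semidefinite. We use four classical facts [17]–[19].

- **(P1)** A polynomial is p.d. if and only if its coefficients in the basis $(p_i)$ are nonnegative.
- **(P2)** $\sum_{i\le k}p_i(x)^2\le\binom{d+k}{k}$ on $[-1,1]$.
- **(P3)** $p_k$ has the parity of $k$, and $(1-x^2)p_k''-(d-1)xp_k'+k(k+d-2)p_k=0$.
- **(P4)** If $d\to\infty$ and $k/d\to\tau(\rho)>0$, the largest zero of $p_k$ tends to $\rho$.

## IV. The Problem with Hard Constraint

### A. Main Theorem and Corollaries

Put $\Lambda=\sum_je^{n_jR_0(\gamma_j)}$. For $\boldsymbol\rho\in[0,1)^M$ put
$$\Lambda_0(\boldsymbol\rho)=\sum_je^{n_j[\gamma_j(1-\rho_j)/4+\psi(\rho_j)]},\qquad \Lambda_1(\boldsymbol\rho)=\sum_je^{n_jG(\rho_j)}.$$

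**Theorem 1.** *Let Assumption 1 hold.*

*(i) If $|a|<\max\{M,\Lambda^{1/3}\}$, then $a$ is subcritical.*

*(ii) If $|a|>\max\{\Lambda_1(\boldsymbol\rho),\Lambda_0(\boldsymbol\rho)^{1/3}\}$ for some $\boldsymbol\rho\in[0,\frac14]^M$, then $a$ is supercritical.*

The proof occupies Sections IV-B to IV-D. We first give the cases in which the bounds meet.

**Corollary 1.** *Suppose that all $\gamma_j\le0.9$ and that $\max_jn_jR_0(\gamma_j)\ge150\ln M$. Then*
$$a^*=\Big(\sum_je^{n_jR_0(\gamma_j)}\Big)^{1/3}.$$
*In particular, a single scalar channel with $0<\gamma\le0.9$ has $a^*=e^{R_0(\gamma)/3}$.*

*Proof.* Let $0<\gamma\le0.9$ and $\rho=\rho(\gamma)$, so that $\rho<0.215$. Since $\gamma/4=\rho/(1-\rho^2)$,
$$\frac{R_0(\gamma)}\rho\ge\frac1{1+\rho}+\frac\rho2,\qquad \frac{G(\rho)}\rho\le\frac{\sqrt\tau}\rho\cdot\sqrt\tau\Big(1+\tau+\ln\frac1\tau\Big).$$
On $(0,0.215]$ the first bound decreases, and both factors of the second increase. Evaluating at $0.215$ gives $R_0(\gamma)\ge0.93\rho$ and $G(\rho)\le0.303\rho$. Hence $G(\rho)\le0.98\,R_0(\gamma)/3$, which also holds at $\gamma=0$.

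Take $\rho_j=\rho(\gamma_j)$, so that $\Lambda_0=\Lambda$. With $x=\max_jn_jR_0(\gamma_j)$ we obtain $\Lambda_1\le Me^{0.98x/3}\le e^{x/3}\le\Lambda^{1/3}$. ∎

For one channel, $\ln a^*$ divided by the capacity tends to $1/6$ as $\gamma\to0$. The sphere packing exponent gives the upper bound $1/(3+2\sqrt2)$ in this limit. With feedback the ratio is one.

**Corollary 2.** *If $\sum_je^{n_j\gamma_j/4}\le M^3$, then $a^*=M$. In particular, silence and one scalar channel give $a^*=2$ for $\gamma\le4\ln7$. If each noisy transmission is accompanied by one noiseless bit of the encoder's choice, then $a^*=3$ for $\gamma\le4\ln13$.*

*Proof.* Take $\boldsymbol\rho=0$. The extra bit amounts to two copies of the noisy channel with a pooled power constraint. For $\boldsymbol\rho=0$, the proof of (ii) uses only the pooled constraint. ∎

**Corollary 3.** *For any set of channels, the bound in (ii) with $\boldsymbol\rho=0$ exceeds the bound in (i) by at most the factor $\exp(\max_jn_j\gamma_j^2/96)$. If $n_j\to\infty$ with $n_j\gamma_j=\mathcal E_j$ fixed, both tend to $\max\{M,(\sum_je^{\mathcal E_j/4})^{1/3}\}$.*

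*Proof.* The inequality $\psi(\rho)\ge\rho^2/2$ gives $\gamma/4-\gamma^2/32\le R_0(\gamma)\le\gamma/4$. ∎

### B. Proof of Theorem 1(i)

By Section III-A it remains to treat $|a|^3<\Lambda$. Divide time into blocks of length $\ell$, and put $A=|a|^\ell$.

*Quantizer.* Set $Z_0=0$ and
$$I_k=\lfloor X_{k\ell}-a^\ell Z_{k-1}\rfloor,\qquad Z_k=a^\ell Z_{k-1}+I_k.$$
Then $0\le X_{k\ell}-Z_k<1$. With $v(i)=1+|i|/A$ we have $v(I_k)\le3+\Xi_k$, where $\Xi_k=\sum_{s=1}^\ell|a|^{-s}|W_{(k-1)\ell+s}|$. The $\Xi_k$ are i.i.d., and $\mathbb E(3+\Xi_k)^6\le C_0$ with $C_0$ independent of $\ell$.

*Code.* Choose integers $\ell_j$ with sum $\ell$ and $\ell_j/\ell\to q_j=e^{n_jR_0(\gamma_j)}/\Lambda$. A random codeword $(u,y)$ is drawn as follows. The label sequence $u$ is uniform among those that use each channel $j$ exactly $\ell_j$ times. Independently for each $j$, the stacked input to channel $j$ is uniform on the sphere of squared radius $\ell_jn_j\gamma_j$.

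For two independent codewords, Stirling's formula and Laplace's method give
$$\beta:=\mathbb E\big[\mathbf 1\{u=u'\}e^{-|y-y'|^2/8}\big]=e^{-\ell[H(q)+\sum_jq_jn_jR_0(\gamma_j)]+o(\ell)}=\Lambda^{-\ell}e^{o(\ell)},$$
where $H$ denotes entropy. Use $\omega$ to attach independent codewords to all finite integer sequences. Send zeros in the first block, and the codeword of $I_{1:k}$ in block $k+1$. Constraint (1) holds by symmetry.

*Decoder.* After block $k+1$, consider the sequences $i_{1:k}$ whose labels match those received. Choose one that maximizes the likelihood times $\prod_hv(i_h)^{-8}$, and let $\hat Z_k$ be the corresponding value of $Z_k$. The maximum exists because the likelihoods are bounded and the weights tend to zero.

Condition on the source, and let $i_{1:k}$ first differ from $I_{1:k}$ at position $r$. By the Bhattacharyya bound, it is chosen with probability at most
$$\beta^{k-r+1}\prod_{h=r}^kv(I_h)^4v(i_h)^{-4}.$$
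The resulting error in $Z_k$ is at most $A^{k-r+1}\prod_{h=r}^kv(I_h)v(i_h)$. Since $\sum_iv(i)^{-2}\le3A$,
$$\mathbb E(Z_k-\hat Z_k)^2\le\sum_{r=1}^k(3C_0A^3\beta)^{k-r+1}.$$
For a large fixed $\ell$ this is bounded in $k$. Put $\hat X_t=a^{t-k\ell}\hat Z_k$ for $(k+1)\ell\le t<(k+2)\ell$, and $\hat X_t=0$ for $t<2\ell$. The mean squared error is then bounded. ∎

**Remark 1.** Every complete block meets the power budget for every value of $\omega$. If (1) is imposed only on average over the horizon, one can send zeros in an incomplete last block and fix the seed. The converse below uses only this averaged constraint.

### C. A Converse for Tree Codes

We bound a sum of Bhattacharyya coefficients between codewords in two ways. Reliable decoding forces it to be small, and positive definiteness forces it to be large. The first lemma uses the Christoffel–Darboux kernel, as in [18].

**Lemma 1.** *Fix $\rho\in[0,1)$ and $\delta\in(0,1]$. Let $d\to\infty$, and let $s\ge0$ vary so that $s/d$ has a finite limit. There are $z\in[0,1)$ and polynomials $\varphi\ge0$ such that:*

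*(a) $\varphi-1$ and $(x-z)\varphi$ are p.d. in dimension $d$;*

*(b) $\ln\varphi(x)\le dG(\rho)+o(d)$, uniformly on $[-1,1]$;*

*(c) $\ln\varphi(x)\le d\psi(\rho)+s(x-\rho+2\delta)+o(d)$, uniformly on $[z-\delta,1]$.*

*Proof.* Let $\bar s=\lim s/d$, and let $\rho'$ minimize $\psi(x)-\bar sx$ on $[0,\rho]$. Then
$$\psi'(\rho')\le\bar s,\qquad \psi(\rho')-\bar s\rho'\le\psi(\rho)-\bar s\rho.\tag{3}$$
Put $k=\lfloor\tau(\rho')d\rfloor$ and $P=p_{k+1}$, and let $z$ be the largest zero of $P$. Then $z\to\rho'$ by (P4), or trivially if $\rho'=0$. Define
$$K(x)=\frac{bP(x)}{x-z},\qquad\varphi=K^2,$$
with $b>0$ chosen so that $\int\varphi\,d\sigma_d=1$.

By the Christoffel–Darboux formula, $K$ is a positive multiple of $\sum_{i\le k}p_i(z)p_i$. Interlacing of zeros gives $p_i(z)>0$. Hence $K$, $\varphi$ and $(x-z)\varphi=bPK$ are p.d. The coefficient of $p_0$ in $\varphi$ is one, so (P1) gives (a). Cauchy–Schwarz and (P2) give $\varphi\le\binom{d+k}k$, which implies (b).

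For (c), we claim that
$$\varphi(x)\le\varphi(z)\exp\{(d-1)\psi'(z)(|x|-z)_+\}.\tag{4}$$
There are three cases.

- Let $x\ge z$. All zeros of $K$ are real and less than $z$, so $\ln\varphi$ is concave on $[z,1]$. By (P3), its derivative at $z$ is $P''(z)/P'(z)=(d-1)\psi'(z)$.
- Let $x<-z$. Parity of $P$ gives $|K(x)|\le K(|x|)$.
- Let $|x|\le z$. The function $(1-x^2)P'^2+(k+1)(k+d-1)P^2$ is even, and its derivative is $2(d-2)xP'^2$. Thus $|P'|\le|P'(z)|$ on $[-z,z]$. The mean value theorem gives $|K(x)|\le K(z)$.

This proves (4). Since $\varphi$ is nondecreasing on $[z,1]$, we have $\varphi(z)\le1/\sigma_d([z,1])=e^{d\psi(\rho')+o(d)}$. For $x\ge z-\delta$ we also have $(|x|-z)_+\le x-z+2\delta$. Substituting these in (4) and using (3) proves (c). ∎

We need inner products that are large in every block at once. A product of the functions $(x-z)\varphi$ does not force this, since two negative factors cancel. The next lemma uses a soft minimum instead.

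**Lemma 2.** *Let $\mathcal S$ be a finite set. For $\nu=1,\dots,n$, assign a unit vector in $\mathbb R^{d_\nu}$ to each $m\in\mathcal S$, and let $x_\nu(m,m')$ be the inner products. Suppose that $\varphi_\nu\ge0$ and $z_\nu\in[0,1)$ satisfy (a). Call $(m,m')$ aligned if $x_\nu\ge z_\nu-\delta$ for all $\nu$. Then*
$$\sum_{(m,m')\ \mathrm{aligned}}\ \prod_\nu\varphi_\nu(x_\nu)\ge c(n,\delta)\,|\mathcal S|^2,$$
*where $c(n,\delta)>0$ depends only on $n$ and $\delta$.*

*Proof.* Put $w_\nu=x_\nu-z_\nu\le1$, and choose $\theta>0$ with $\delta e^{\theta\delta}\ge n+1$. Consider
$$F=\Big(1+\sum_\nu w_\nu e^{-\theta w_\nu}\Big)\prod_\nu\varphi_\nu e^{\theta w_\nu}
=\prod_\nu\varphi_\nu e^{\theta w_\nu}+\sum_\nu w_\nu\varphi_\nu\prod_{\mu\ne\nu}\varphi_\mu e^{\theta w_\mu}.$$
The function $e^{\theta x}-1$ is p.d. By (a), $F$ is therefore the constant $e^{-\theta\sum z_\nu}$ plus a positive semidefinite kernel. Hence $\sum_{m,m'}F\ge e^{-\theta n}|\mathcal S|^2$.

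If some $w_\nu<-\delta$, the bracket is at most $n-\delta e^{\theta\delta}<0$, so $F\le0$. On aligned pairs, $F\le(n+1)e^{\theta n}\prod_\nu\varphi_\nu$. ∎

A *tree code* with $L$ blocks of length $\ell$ has a message set $\mathcal S\subset\{0,\dots,B-1\}^L$. To each $m\in\mathcal S$ it assigns labels $u_t(m)\in\{1,\dots,M\}$ and inputs $y_t(m)$, for $1\le t\le L\ell$. The labels and inputs in block $i$ depend only on $m_{1:i}$. A decoder is a map $\hat m(u,\tilde y)$. We write $\mathbb P_m$ for the law of $\tilde y=y(m)+V$.

Given $\boldsymbol\rho$, define
$$\xi(j,y)=(1-\rho_j)(|y|^2-n_j\gamma_j),\qquad \Gamma=\max_j(1-\rho_j)n_j\gamma_j.$$

**Proposition 1.** *Let $\boldsymbol\rho\in[0,1)^M$ and $R,E>0$ satisfy*
$$e^R>\Lambda_1(\boldsymbol\rho),\qquad e^{R+E}>\Lambda_0(\boldsymbol\rho),\qquad 8E(1-\max_j\rho_j)>\Gamma.\tag{5}$$
*There is an $L$ with the following property. For every $p>0$ and all sufficiently large $\ell$, no tree code and decoder with $B=\lfloor e^{R\ell}/2\rfloor$ and $|\mathcal S|\ge pB^L$ satisfy, for all $m\in\mathcal S$ and $1\le i\le L$, both*
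$$\sum_{t>(i-1)\ell}\xi(u_t(m),y_t(m))\le\frac{(L-i+1)\ell}L,\tag{6}$$
$$\mathbb P_m(\hat m_{1:i}\ne m_{1:i})\le e^{-E\ell(L-i-3)}.\tag{7}$$

*Proof.* Fix a large $L$, and suppose that such codes exist along a sequence $\ell\to\infty$. The letter $C$ denotes constants independent of $L$, $\ell$ and $p$. Inequalities are asserted for $\ell$ large in terms of $L$ and $p$.

Let $y_{\ge i}$ be the part of $y$ in blocks $i,\dots,L$. By (6) and the last condition in (5), there is $E'\in(0,E)$, independent of $L$ once $L$ is large, such that
$$\tfrac18|y_{\ge i}(m)|^2\le E'\ell(L-i+1).\tag{8}$$
Fix an integer $r$ with $E(r-3)>E'(r+1)$, and take $L>r$.

*Step 1: Decoding at half amplitude.* We construct a decoder $\check m$ that recovers $m_{1:L-r}$ from $u(m)$ and $\frac12y(m)+V$, with error probability tending to zero uniformly on $\mathcal S$. Supplying past symbols to a decoder is a device from [8], [9].

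Suppose that $m_{1:i-1}$ has been decoded. It determines the inputs in the first $i-1$ blocks. Add the missing half of these inputs to the observation, apply $\hat m$, and keep the $i$th symbol. If the decoded prefix does not belong to a message with the given labels, decide arbitrarily.

With the true prefix, the modified observation is a shift of $\mathbb P_m$ by a vector of norm $\frac12|y_{\ge i}(m)|$. An event of standard Gaussian probability at most $e^{-\alpha^2/2}$ has probability at most $e^{-(\alpha-h)^2/2}$ after a shift of norm at most $h<\alpha$. This follows from Hölder's inequality with exponent $\alpha/h$ on the likelihood ratio. By (7) and (8), the first error therefore occurs at stage $i$ with probability at most
$$\exp\Big\{-\ell\Big(\sqrt{E(L-i-3)}-\sqrt{E'(L-i+1)}\Big)^2\Big\}.$$
This tends to zero for each $i\le L-r$.

*Step 2: Reversing the union bound.* Let $\mathcal P_i$ be the set of ordered pairs in $\mathcal S$ that have the same label sequence and first differ at position $i$. For such a pair write $y=y(m)$, $y'=y(m')$ and $\beta(m,m')=e^{-|y-y'|^2/8}$. We show that
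$$\sum_{\mathcal P_i}\beta(m,m')\le e^{C\ell}B^Le^{-E\ell(L-i+1)}.\tag{9}$$

Let $u$ be the common label sequence. Let $\mathcal A(m,m')$ be the set of outputs $\tilde y$ such that
$$\check m(u,\tilde y-\tfrac12y)=m'_{1:L-r},\qquad \check m(u,\tilde y-\tfrac12y')=m_{1:L-r},$$
$$\Big|\Big\langle\tilde y-\frac{y+y'}2,\frac{y-y'}2\Big\rangle\Big|\le\ell.$$
This set is symmetric in $m$ and $m'$. Let $\mathbb Q$ be the law of $\frac12(y+y')+V$. Step 1 applies to the first two conditions. Chebyshev's inequality and (8) apply to the third. Hence $\mathbb Q(\mathcal A)\ge\frac12$.

On $\mathcal A$, both $d\mathbb P_m/d\mathbb Q$ and $d\mathbb P_{m'}/d\mathbb Q$ are at least $e^{-\ell}\beta(m,m')$. Since $\hat m_{1:i}$ cannot equal both $m_{1:i}$ and $m'_{1:i}$,
$$\tfrac12e^{-\ell}\beta(m,m')\le\mathbb P_m(\mathcal A,\ \hat m_{1:i}\ne m_{1:i})+\mathbb P_{m'}(\mathcal A,\ \hat m_{1:i}\ne m'_{1:i}).$$
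For fixed $m$ and $\tilde y$, the first condition determines $m'_{1:L-r}$. So at most $B^r$ messages $m'$ have $\tilde y\in\mathcal A(m,m')$. Summing over pairs gives
$$\sum_{\mathcal P_i}\beta(m,m')\le4e^\ell B^r\sum_{m\in\mathcal S}\mathbb P_m(\hat m_{1:i}\ne m_{1:i}).$$
Now (9) follows from (7).

*Step 3: Finding aligned pairs.* Let $y_{hj}(m)$ collect the inputs to channel $j$ in block $h$. Record the number $\ell q_{hj}$ of these uses, and the integer $4s_{hj}=\lfloor|y_{hj}(m)|^2\rfloor+1$. By (8), the full record takes polynomially many values in $\ell$. Restrict $\mathcal S$ to its most frequent value. Then $|\mathcal S|\ge B^Le^{-o(\ell)}$, and (9) still holds.

Append $\lceil\ell/L\rceil$ coordinates to $y_{hj}(m)$, so that its dimension is $d_{hj}=n_j\ell q_{hj}+\lceil\ell/L\rceil$. Choose them so that its squared norm is exactly $4s_{hj}$. Let $x_{hj}(m,m')$ be the inner product of the normalized padded vectors. Padding cannot decrease distances, so on $\mathcal P_i$
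$$\exp\Big\{-\sum_{h\ge i}\sum_js_{hj}(1-x_{hj})\Big\}\le\beta(m,m').\tag{10}$$

Pass to a subsequence on which all ratios $s_{hj}/d_{hj}$ converge. Apply Lemma 1 with $\rho_j$ and $\delta=1/L$ to obtain $\varphi_{hj}$ and $z_{hj}$. Put
$$\Psi_h(m,m')=e^{\ell H(q_h)}\prod_j\varphi_{hj}(x_{hj}).$$
There are at most $\prod_he^{\ell H(q_h)}$ label sequences. Apply Lemma 2 to the messages with each given label sequence, and then apply Cauchy–Schwarz. This yields
$$\sum\prod_{h=1}^L\Psi_h(m,m')\ge c(LM,1/L)\,|\mathcal S|^2\ge B^{2L}e^{-o(\ell)},\tag{11}$$
where the sum is over aligned pairs with equal label sequences.

*Step 4: Comparing the bounds.* We use $H(q)+\sum_jq_jb_j\le\ln\sum_je^{b_j}$. The total number of appended coordinates is at most $C\ell$. Thus Lemma 1(b) gives, for every pair and $1\le i\le L+1$,
$$\prod_{h<i}\Psi_h\le e^{C\ell}\Lambda_1^{\ell(i-1)}.\tag{12}$$

For the remaining blocks, write Lemma 1(c) as
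$$\ln\varphi_{hj}\le d_{hj}\psi(\rho_j)+s_{hj}(1-\rho_j)-s_{hj}(1-x_{hj})+\frac{2s_{hj}}L+o(\ell).$$
By (8), the terms $2s_{hj}/L$ sum to at most $C\ell$. By (6),
$$\sum_{h\ge i}\sum_js_{hj}(1-\rho_j)\le\frac\ell4\sum_{h\ge i}\sum_jq_{hj}n_j\gamma_j(1-\rho_j)+C\ell.$$
Together with (10), these bounds show that every aligned pair in $\mathcal P_i$ satisfies
$$\prod_{h\ge i}\Psi_h\le e^{C\ell}\Lambda_0^{\ell(L-i+1)}\beta(m,m').\tag{13}$$

Split the sum in (11) by the first differing position $i$, assigning $i=L+1$ to the diagonal pairs. From (9), (12) and (13),
$$B^{2L}\le e^{C\ell}B^L\sum_{i=1}^{L+1}\Lambda_1^{\ell(i-1)}\big(\Lambda_0e^{-E}\big)^{\ell(L-i+1)}.$$
By (5), both $\Lambda_1$ and $\Lambda_0e^{-E}$ are at most $e^{R-\eta}$ for some $\eta>0$ independent of $L$. Take logarithms, divide by $\ell$, and let $\ell\to\infty$. We obtain $\eta L\le C$, which is false for large $L$. ∎

### D. Proof of Theorem 1(ii)

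Put $R=\ln|a|$ and $E=2R$. The first two conditions in (5) are the hypothesis. The third holds because $\rho_j\le\frac14$ gives
$$8E(1-\max_j\rho_j)\ge12R>4\ln\Lambda_0\ge\Gamma.$$
Take $L$ from Proposition 1, and set
$$p=\frac1{4(1+L\Gamma)},\qquad \ell=\Big\lfloor\frac{pT}{L(N+1)}\Big\rfloor.$$
Suppose that a strategy makes at most $N$ perfect transmissions in expectation and has $J\le|a|^\ell$. We derive a contradiction for all large $\ell$, which proves (2).

*Step 1: Choosing a window.* Let $\xi_t=\xi(U_t,Y_t)$, with $\xi_t=0$ when $U_t=\mathrm p$. Then $\xi_t\ge-\Gamma$, and $\sum_t\mathbb E\xi_t\le0$ by (1). Call $t$ a *record* if
$$\sum_{s=v}^t\xi_s\le\frac{t-v+1}L\quad\text{for all }1\le v\le t.$$
The running maximum of the sums $\sum_{s\le t}(1/L-\xi_s)$, started at zero, increases only at records. Each increase is at most $1/L+\Gamma$. The final sum has mean at least $T/L$. Hence the expected number of records is at least $4pT$.

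Let $D_t=\mathbb E[(X_t-\hat X_t)^2\mid W,\omega]$, defined by integrating over the channel noise. The expected number of times with $D_t>J/p$ is at most $pT$. Consider also the times $t$ for which $t<L\ell$, or the window $(t-L\ell,t]$ contains a perfect transmission. Their expected number is at most $(N+1)L\ell\le pT$.

Hence there is a fixed $t\ge L\ell$ for which the following event $\mathcal G$ has probability at least $2p$: the time $t$ is a record, its window contains no perfect transmission, and $D_t\le J/p$. Because there is no feedback, $\mathcal G$ is determined by $(W,\omega)$.

*Step 2: Embedding messages.* We place messages in the disturbance, adapting the construction of [6]. Divide the window into $L$ blocks, and put $B=\lfloor|a|^\ell/2\rfloor$ and $\Delta=|a|^{-2\ell}$. For $m\in\{0,\dots,B-1\}^L$, obtain $W(m)$ from $W$ by adding $\Delta m_i$ to the first disturbance of block $i$, for each $i$.

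Only $L$ coordinates are shifted, each by at most $|a|^{-\ell}$. Translation is continuous in $L^1$, so the total variation distance between the laws of $W(m)$ and $W$ tends to zero, uniformly in $m$, $t$ and $T$. For large $\ell$ we thus have $\mathbb P((W(m),\omega)\in\mathcal G)\ge p$ for every $m$. By averaging, there is a realization $(w,\omega)$ for which
$$\mathcal S=\{m:(w(m),\omega)\in\mathcal G\}$$
has at least $pB^L$ elements. Fix it. The sensor's actions in the window form a tree code on $\mathcal S$. This code satisfies (6), since $t$ is a record.

*Step 3: Decoding the messages.* The transmissions before the window do not depend on $m$. Average $\hat X_t$ over their channel noise. By Jensen's inequality, this gives an estimate based on the window alone, with mean squared error at most $J/p$ for each $m\in\mathcal S$.

The state at time $t$ is
$$X_t(m)=X_t(0)+\Delta\sum_{i=1}^La^{\ell(L-i+1)-1}m_i.$$
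Since $(B-1)/(|a|^\ell-1)\le\frac12$, the relation $m_{1:i}\ne m'_{1:i}$ implies
$$|X_t(m)-X_t(m')|\ge\tfrac12\Delta|a|^{\ell(L-i)}.$$
Let $\hat m$ be a message whose state is nearest to the estimate. By Markov's inequality, for large $\ell$,
$$\mathbb P_m(\hat m_{1:i}\ne m_{1:i})\le\frac{16J}p\,|a|^{-2\ell(L-i-2)}\le e^{-E\ell(L-i-3)}.$$
This is (7), and Proposition 1 is contradicted. ∎

### E. Symmetric Scheduling

The counter example of [1] shows that symmetry can raise the cost. For an unstable source it can make the cost unbounded.

**Proposition 2.** *Consider silence and one scalar channel with SNR $\gamma>0$. Let $N=0$, let $W_t$ be symmetric, and suppose that $f_t(-x_{1:t},\omega)=f_t(x_{1:t},\omega)$ for all $t$. If $|a|>e^{\gamma/4}$, then $J$ grows exponentially in $T$ for all encoders and decoders.*

*Proof.* Fix $\omega$. The paths $x$ and $-x$ produce the same labels. Let $d(x)$ be the distance between their stacked channel inputs, and let $\bar\Phi$ be the Gaussian tail function. Since $(x_T-\hat x)^2+(x_T+\hat x)^2\ge2x_T^2$, the two conditional errors at time $T$ sum to at least $4x_T^2\,\bar\Phi(d(x)/2)$.

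By symmetry and (1), $\mathbb E\,d(X)^2\le4\gamma T$. For $\varepsilon>0$, the event $d(X)^2\le4\gamma T(1+\varepsilon)$ therefore has probability at least $\varepsilon/(1+\varepsilon)$. Next, $a^{-T}X_T$ is $W_1/a$ plus an independent variable. So for some $b>0$ independent of $T$, the event $|X_T|<b|a|^T$ has probability at most $\varepsilon/(2+2\varepsilon)$.

The error at time $T$ is thus at least a positive constant times $|a|^{2T}\bar\Phi\big(\sqrt{\gamma T(1+\varepsilon)}\big)$. This grows exponentially when $\varepsilon$ is small. ∎

**Remark 2.** At $\gamma=1$, the value used in the numerical study of [1], symmetric scheduling fails for $|a|>1.29$. Unrestricted scheduling succeeds for all $|a|<2$.

## V. The Problem with Soft Constraint

The critical gain also decides whether a high price for the perfect channel can be avoided.

**Corollary 4.** *Under the hypothesis of Theorem 1(i), $J_c^*(T)$ is bounded uniformly in $c$ and $T$. Under the hypothesis of Theorem 1(ii), both $\liminf_TJ_c^*(T)$ and $\limsup_TJ_c^*(T)$ are $\Theta(c/\ln c)$ as $c\to\infty$.*

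*Proof.* In the first case the perfect channel need not be used.

In the second case, let $N$ be the expected number of perfect transmissions of a strategy, and let $c$ be large. If $T/(N+1)\ge\kappa^{-1}\ln c$, then $J\ge c$ by (2). Otherwise the communication cost per step is at least $\kappa c/\ln c-c/T$. This gives the lower bound.

For the upper bound, use the perfect channel with period $\lfloor\ln c/(4\ln|a|)\rfloor$. The error is $O(\sqrt c)$ and the communication cost is $O(c/\ln c)$. ∎

## VI. Conclusions

We have studied when an unstable scalar source can be estimated over Gaussian channels without feedback and without a perfect channel. The critical gain was found exactly for one channel with SNR at most $0.9$, for several such channels with long packets, and for the options of [1] with SNR at most $4\ln7$. It was found asymptotically for all wideband channels. Above the critical gain, bounded error requires the perfect channel for a positive fraction of the time. The critical gain at higher SNR, the behavior at the boundary, and the best constant $\kappa$ in (2) remain open.
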